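# THE SHAPE OF THE NOISE CHANGES THE REGRET EXPONENT IN LOCALLY PRIVATE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the MA-LDP algorithm of Trivedi and Hemachandra, each user reports a Gram matrix and a response vector with additive noise. The regret bound stated there grows as $K^{3/4}$ in the number of episodes for all four noise distributions considered. We ask whether the choice of distribution can change this exponent when the server makes the best use of the reports. It can. If shifting the response noise by $w$ produces a $\chi^2$ divergence of order $\|w\|^\alpha$, then every server has worst-case regret $\Omega(K^{(1+\alpha)/(2+\alpha)})$. For each $\alpha\in[0,2]$ we construct a purely private additive noise that attains this exponent, with the optimal dependence on $\epsilon$. Thus $3/4$ is unavoidable for Gaussian and Laplace noise, whereas a small ripple on the noise density gives regret $\widetilde O(\sqrt K/\epsilon)$ from the same statistics. With rippled matrix noise, uniform or bounded Laplace response noise gives the exponent $2/3$. These gains rely on nonnegative rewards: with signed rewards, no fixed purely private mechanism on these statistics beats $3/4$.

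**Keywords** Local differential privacy · Noise mechanisms · Bounded support · Regret lower bounds · Linear mixture MDP · Deconvolution

## 1 Introduction

A standard way to obtain local differential privacy (LDP) in reinforcement learning is to add noise to the sufficient statistics of a regression. A user with feature vector $x$ and next-state value $y$ sends $xx^\top+W$ and $xy+\xi$. Trivedi and Hemachandra use this report for a team of agents, with Gaussian, Laplace, uniform and bounded Laplace noise. Their four bounds have the same exponent $3/4$. They leave open a matching lower bound, and the search for a bounded noise with lower regret.

Their server adds up the reports, so the noise enters their analysis only through its size. A server could instead apply a nonlinear function to each report before adding. This leads to our question: *with the reported statistics held fixed, how does the best achievable regret depend on the noise distribution?*

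We find that the roughness of the noise density matters. Our contributions are the following.

(a) We prove a lower bound, valid for every server, in terms of a smoothness index $\alpha$ of the noise. For Gaussian and Laplace noise it matches the known $K^{3/4}$ upper bounds, including the privacy parameters (Section 5.1).

(b) We construct $(\epsilon,0)$-LDP additive noises that attain the lower bound for every $\alpha\in[0,2]$. Hence every number in $[1/2,3/4]$ is the exact regret exponent of some noise. The upper bounds allow adversarial initial states and are polynomial in the dimension and horizon (Section 5.2).

(c) We show that the edge of a bounded support is useful. It gives the exponent $2/3$ when combined with rippled matrix noise, and it separates the four mechanisms of MA-LDP on two-stage problems with binary terminal rewards. We also give a bounded noise with $\sqrt K$ regret (Section 6).

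(d) We prove that with signed rewards every fixed $(\epsilon,0)$-LDP mechanism on these statistics, additive or not, has regret $\Omega(K^{3/4}/\sqrt\epsilon)$ (Section 7).

## 2 LDP with noise adding mechanisms

### 2.1 Episodic linear mixture MDPs

The state space and the joint action space are finite, and the horizon is $H$. To isolate the effect of the noise, we treat the team as one learner with known average reward $r_h\in[0,1]$. The transition kernel at stage $h$ is $P_{\theta_h^\star}$, where
$$P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle .$$
The features $\phi\in\mathbb R^D$ are known; in MA-LDP, $D=nd$. Each $\theta_h^\star$ belongs to a known compact convex set $\Theta$ of parameters that define transition kernels. By restricting to its span, we assume that $\Theta$ spans $\mathbb R^D$ and $D\ge2$. Write $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$.

Let $V_h^{\pi,\boldsymbol\theta}$ be the value of policy $\pi$ in the model $\boldsymbol\theta=(\theta_1,\dots,\theta_H)$. The regret is
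$$R_K=\mathbb E\sum_{k=1}^K\big[V_1^\star(s_{k,1})-V_1^{\pi_k,\boldsymbol\theta^\star}(s_{k,1})\big].$$
The initial state $s_{k,1}$ may depend arbitrarily on the earlier episodes.

**Lemma 1.** *After an invertible linear change of features, every coordinate $\phi_j$ is a transition kernel, and every $\theta\in\Theta$ satisfies $P_\theta\le D\phi_1$ and $\|\theta\|_1\le3D$.*

The proof is in Appendix A. We work in a basis with these properties. Additive noise in this basis is also additive in the original one.

### 2.2 Reports and noise

**Definition 1 (Protocol).** A law for the noise $(W,\xi)$, with $W$ symmetric, is fixed in advance. In each episode the server broadcasts a randomized function of the history of broadcasts and reports. From the broadcast, the initial state and private coins, the user forms a policy and value estimates $V_h:\mathcal S\to[0,H]$. As in backward induction, $V_{H+1}=0$ and $V_H=\max_a r_H(\cdot,a)$. At each stage the user computes
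$$x=\phi_{V_{h+1}}(s_h,a_h)/H\in[0,1]^D,\qquad y=V_{h+1}(s_{h+1})/H\in[0,1],$$
and reports, with a fresh draw of the noise,
$$\Lambda=xx^\top+W,\qquad u=xy+\xi .$$

The server observes nothing else. The protocol is $(\epsilon,\delta)$-LDP if, for every broadcast, the laws $Q,Q'$ of the reports of any two trajectories satisfy $Q(U)\le e^\epsilon Q'(U)+\delta$ for all events $U$.

**Definition 2 (Smoothness).** For $\alpha\in[0,2]$, the noise is *$(\alpha,L)$-smooth* if
$$\chi^2\big(\mathrm{law}(W,\xi+w)\,\big\|\,\mathrm{law}(W,\xi)\big)\le L\|w\|_\infty^\alpha\qquad\text{whenever }\|w\|_\infty\le1 .$$

Throughout, $0<\epsilon\le1$, $K\ge2$ and $\epsilon^2K\ge1$. The notation $\widetilde O$ hides polynomials in $D$, $H$ and $\log K$.

## 3 The decode-and-cut algorithm

The algorithm uses the noise law only through the following object.

**Definition 3 (Decoder).** A *$(\tau,v)$-decoder*, with $v\ge1$, maps one report to a pair $(\hat x,\hat y)$. For every $(x,y)$ that can occur and every $j$, it satisfies
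$$|\mathbb E\hat x_j-x_j|\le\tau,\qquad |\mathbb E\hat y-y|\le y\,\mathbf 1\{x_1<\tau\},\qquad \mathbb E\hat x_j^2\le v,\qquad\mathbb E\hat y^2\le v .$$

A decoder supplies first moments, and these can cancel across users with different initial states. To prevent cancellation, each user randomizes between two plausible policies, with a bias tied to a public coin.

A *spanner* of a compact set $C$ spanning $\mathbb R^D$ consists of $D$ points of $C$ with maximal absolute determinant. By Cramer's rule, every point of $C$ is a combination of these points with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). If $C\subseteq\Theta$, the coefficients sum to one, since $\Theta$ lies in the hyperplane $\sum_j\theta_j=1$.

Put $N=2HD$ and, for a large absolute constant $c_0$,
$$\beta=(3D+1)\big(D\tau K+c_0\sqrt{vK}\log(KND)\big).$$

**Algorithm 1.** Start with $C_h=\Theta$ for all $h$. At the start of each *phase*, choose a spanner $\theta^{h,1},\dots,\theta^{h,D}$ of each $C_h$. Also set an affine function $\ell_\iota$ to zero for each of the $N$ indices $\iota=(q,h,i)\in\{\pm1\}\times[H]\times[D]$. In each episode:

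1. The server draws $\iota=(q,h,i)$ and $\sigma\in\{\pm1\}$ uniformly and independently. It broadcasts them with the sets and spanners.
2. Without using $(\iota,\sigma)$, the user selects $\boldsymbol\theta^+,\boldsymbol\theta^-\in C_1\times\dots\times C_H$ and deterministic greedy optimal policies $\pi^+,\pi^-$ for these models, so as to maximize
$$\Delta=V_1^{\pi^+,\boldsymbol\theta^+}(s_1)-V_1^{\pi^-,\boldsymbol\theta^+}(s_1).$$
3. The user writes $\theta_h^q=\sum_jc_j\theta^{h,j}$ and draws $p\in\{\pm1\}$ with mean $\sigma c_i$. The user follows $\pi^p$ and reports with the value estimates $V^{\pi^p,\boldsymbol\theta^q}$.
4. The server decodes the stage-$h$ report and clips each coordinate to $[-\sqrt{vK},\sqrt{vK}]$. It adds $\sigma(\langle\hat x,\theta\rangle-\hat y)$ to $\ell_\iota(\theta)$.
5. If $\max_{C_h}|\ell_\iota|>9D\beta$, the server replaces $C_h$ by $C_h\cap\{|\ell_\iota|\le2\beta\}$ and starts a new phase. It skips any cut whose result would not span $\mathbb R^D$.

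## 4 Preliminary Results

The next lemma is common to all our upper bounds. Its proof is in Appendix A.

**Lemma 2.** *With a $(\tau,v)$-decoder, Algorithm 1 has*
$$R_K=O\big(H^4D^6(\tau K+\sqrt{vK})\log^2(KHD)\big).$$

Without noise we would have $x_j=\sqrt{\Lambda_{jj}}$ and $y=u_1/\sqrt{\Lambda_{11}}$. The second expression is singular at $x_1=0$. However, Lemma 1 gives $\mathbb E[y\mid x]\le Dx_1$, so the region $x_1<\tau$ can be ignored at a cost of $D\tau$. The roughness of the noise determines the variance needed to resolve the remaining scales.

## 5 Noise adding mechanisms with unbounded support

### 5.1 Gaussian, Laplace and other smooth noises

**Theorem 1.** *For every $(\alpha,L)$-smooth noise and every protocol, there is an instance with $D=H=2$, two actions, a fixed initial state and terminal rewards in $\{0,1\}$ on which*
$$R_K\ge cK\min\{1,(LK)^{-1/(2+\alpha)}\}.$$
*Here $c>0$ is an absolute constant.*

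The proof is in Appendix D.1. Independent Gaussian or Laplace entries of scale $b\ge1$ are $(2,O(b^{-2}))$-smooth, so for $K\ge b^2$ they force regret $\Omega(K^{3/4}\sqrt b)$. MA-LDP uses $b\asymp\sqrt{\log(1/\delta)}/\epsilon$ and $b\asymp1/\epsilon$ respectively. No change of server can therefore improve its stated dependence on $K$, $\epsilon$ and $\delta$, apart from powers of $\log K$.

### 5.2 Rippled noise

A report has $J=D(D+3)/2$ free entries. Let $p_0$ be the density under which the noise entries are independent, each being a Laplace variable of scale $2HJ/\epsilon$ plus an independent uniform variable on $[-4,4]$. Each entry is then uniform modulo $8$.

Let $e_m\in\{\pm1\}$ be the Rudin–Shapiro signs. They satisfy $|\sum_{m=1}^Me_me^{imt}|\le5\sqrt M$ for all $M$ and all real $t$ (Rudin, 1959). Define
$$\psi_\alpha(t)=\sum_{m\ge1}a_{\alpha,m}\cos\frac{\pi mt}{4},\qquad a_{\alpha,m}=\frac{e_m}{10\,m^{(1+\alpha)/2}(1+\log m)^2}.$$
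With $\gamma=\epsilon/(5H)$, the *$\alpha$-rippled noise* has density
$$p_0(W,\xi)\Big[1+\frac\gamma2\psi_0(W_{11})\psi_\alpha(\xi_1)+\frac{\gamma}{2D}\sum_{j=1}^D\psi_0(W_{jj})\Big].\tag{1}$$
This law does not depend on $K$.

**Theorem 2.** *For $\alpha\in[0,2]$, formula (1) defines a probability density within a factor $1\pm\gamma$ of $p_0$. The resulting mechanism is $(\epsilon,0)$-LDP and $(\alpha,O(\epsilon^2))$-smooth.*

**Theorem 3.** *With $\alpha$-rippled noise, Algorithm 1 attains*
$$R_K=\widetilde O\big(K(\epsilon^2K)^{-1/(2+\alpha)}\big).$$
*In particular, $\alpha=0$ gives $R_K=\widetilde O(\sqrt K/\epsilon)$.*

Both proofs are in Appendix B. By Theorems 1 and 2, this rate is optimal for this noise up to the hidden factors. Note that $p_0$ itself is $(2,O(\epsilon^2))$-smooth. Two densities whose ratio lies within $1\pm\epsilon/(5H)$ can therefore differ in that one forces $K^{3/4}$ regret and the other permits $\sqrt K$.

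## 6 Noise adding mechanisms with bounded support

Distinct translates of a bounded noise have distinct supports. Such a noise therefore needs $\delta>0$, and the $(\epsilon,0)$ guarantee in Theorem 7 of Trivedi and Hemachandra cannot hold as stated. The server can make use of this leak at the edge of the support.

### 6.1 Uniform and bounded Laplace noise

Fix $B\ge1$ and $b\in(0,\infty]$, and let $f(t)\propto e^{-|t|/b}\mathbf 1\{|t|\le B\}$. The choice $b=\infty$ is the uniform law. Constants in the next theorem may depend on the noise laws.

**Theorem 4.** *Let $\xi$ have independent entries with density $f$, and let $W$ be independent of $\xi$.*

*(a) If $W$ has its marginal law from (1), the mechanism is $(\epsilon,HDf(0))$-LDP and Algorithm 1 attains $R_K=\widetilde O(K^{2/3})$.*

*(b) Let $W$ be as in (a), or have independent Gaussian, Laplace, uniform or bounded Laplace free entries. Then every protocol has $R_K=\Omega(K^{2/3})$ on some instance with $D=H=2$.*

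*(c) Suppose that $H=2$ and that the terminal rewards are in $\{0,1\}$. Then $R_K=\widetilde O(K^{2/3})$ is also attained when the entries of $W$ have density $f$.*

The proofs are in Appendices C and D.2. The class in (c) contains the instances of Theorem 1. On this class, the uniform and bounded Laplace mechanisms thus have a strictly better exponent than the Gaussian and Laplace mechanisms. The constant in the upper bound grows as the edge density $f(B)$ decreases.

### 6.2 Rippled uniform noise

**Theorem 5.** *Let $B\ge HJ/\delta$ be a multiple of $4$. In (1), take $\alpha=0$ and replace $p_0$ by the uniform density on $[-B,B]^J$. This bounded noise is $(\epsilon,\delta)$-LDP, and Algorithm 1 attains $R_K=\widetilde O(\sqrt K/\epsilon)$.*

The proof is in Appendix B.3.

## 7 Comparison of regret for different noise mechanisms

| Noise | Privacy | Lower bound | Upper bound, in $\widetilde O$ |
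|---|---|---|---|
| Gaussian | $(\epsilon,\delta)$ | $K^{3/4}\epsilon^{-1/2}\log^{1/4}(1/\delta)$ | matching (earlier work) |
| Laplace | $(\epsilon,0)$ | $K^{3/4}\epsilon^{-1/2}$ | matching (earlier work) |
| $\alpha$-rippled | $(\epsilon,0)$ | $K(\epsilon^2K)^{-1/(2+\alpha)}$ | matching |
| Rippled $W$, uniform or bounded Laplace $\xi$ | $(\epsilon,\delta)$ | $K^{2/3}$ | matching in $K$ |
| Rippled uniform | $(\epsilon,\delta)$ | not treated | $\sqrt K/\epsilon$ |

Table 1: Best regret over all protocols for a given noise. The first two upper bounds are those of Liao et al. (2021) and of Trivedi and Hemachandra.

Our decoders take square roots, so they rely on values being nonnegative. The next result, proved in Appendix D.3, shows that this reliance is necessary.

**Theorem 6.** *Allow rewards in $[-1,1]$ and values in $[-H,H]$. Let the report be any fixed $(\epsilon,0)$-LDP randomized function of $(xx^\top,xy)$. Then every protocol has $R_K\ge cK^{3/4}/\sqrt\epsilon$ on some instance with $D=5$, $H=2$, two actions and i.i.d. initial states.*

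## 8 Related Work

Zheng et al. (2020) obtained the exponent $3/4$ for locally private linear contextual bandits and conjectured that it is optimal. Liao et al. (2021) extended the upper bound to linear mixture MDPs and proved a square-root lower bound.

For unrestricted protocols, the bandit conjecture is false. Li et al. (2024), Chen and Rakhlin (2025) and Chen et al. (2025) obtain square-root regret with randomizers that adapt to earlier reports. We keep the least-squares statistics and a single noise law.

The closest lower bound is that of Li et al. (2024). It gives absolute prediction error $n^{-1/3}$ for offline regression from $n$ samples under Laplace input perturbation. Chen et al. (2025), building on Duchi and Ruan (2024), show that privatized least squares is suboptimal even in one dimension. Our basic hard instance uses the same difficulty with small features. Theorems 1 and 6 bound the regret itself and cover whole classes of mechanisms.

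For the mean squared error of a single release, Wei et al. (2026) show that Gaussian noise is asymptotically optimal in high dimension when $\delta$ is small. Regret ranks the noises differently.

Several of our tools are borrowed. Faster estimation under irregular densities is classical (Ibragimov and Has'minskii, 1981), as is Fourier deconvolution (Fan, 1991). The flat spectrum of our ripple plays the role of the code in Hadamard response (Acharya et al., 2019). Algorithm 1 combines volume-based elimination, as in Jiang et al. (2017), with features averaged over contexts, as in Hanna et al. (2023).

## 9 Discussion

For the reports used by MA-LDP, the best regret exponent over noises of smoothness $\alpha$ is $(1+\alpha)/(2+\alpha)$. Bounded support helps through the jump in the density at its edge, and a rougher density helps more.

The lower bounds concern the statistics of Definition 1. They do not cover users who rescale their features or shift their terminal values. Algorithm 1 is not computationally efficient, its dependence on $D$ and $H$ is not optimized, and we do not treat the learning of rewards by consensus. When both $W$ and $\xi$ have plain uniform or bounded Laplace entries and the rewards are general, the exact exponent remains open between $2/3$ and $3/4$.

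## References

Acharya, J., Sun, Z., and Zhang, H. (2019). Hadamard response: Estimating distributions privately, efficiently, and with little communication. *AISTATS*.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74.

Chen, F., Li, J., Rakhlin, A., and Simchi-Levi, D. (2025). Beyond covariance matrix: The statistical complexity of private linear regression. arXiv:2502.13115.

Chen, F. and Rakhlin, A. (2025). Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928.

Dai, F. and Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer.

Duchi, J. and Ruan, F. (2024). The right complexity measure in locally private estimation: It is not the Fisher information. *Annals of Statistics*, 52.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19.

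Freedman, D. (1975). On tail probabilities for martingales. *Annals of Probability*, 3.

Hanna, O., Yang, L., and Fragouli, C. (2023). Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *COLT*.

Ibragimov, I. and Has'minskii, R. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., and Schapire, R. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.

Li, J., Simchi-Levi, D., and Wang, Y. (2024). On the optimal regret of locally private linear contextual bandit. arXiv:2404.09413.

Liao, C., He, J., and Gu, Q. (2021). Locally differentially private reinforcement learning for linear mixture Markov decision processes. arXiv:2110.10133.

Rudin, W. (1959). Some theorems on Fourier coefficients. *Proceedings of the AMS*, 10.

Trivedi, P. and Hemachandra, N. Local differential privacy preserving mechanisms for multi-agent reinforcement learning. Preprint.

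Wei, Y., Bienstock, A., and Polychroniadou, A. (2026). Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.

Zheng, K., Cai, T., Huang, W., Li, Z., and Wang, L. (2020). Locally differentially private (contextual) bandits learning. arXiv:2006.00701.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Take a spanner $\theta^1,\dots,\theta^D$ of $\Theta$. Every $P_\theta$ equals $\sum_jc_jP_{\theta^j}$ with $|c_j|\le1$. Use the basis $\phi_1=D^{-1}\sum_jP_{\theta^j}$ and $\phi_j=P_{\theta^j}$ for $j\ge2$. Then $P_\theta\le D\phi_1$. The new coordinates are $(Dc_1,c_2-c_1,\dots,c_D-c_1)$, whose $\ell_1$ norm is at most $3D$. □

*Proof of Lemma 2.*

**Step 1: Concentration.** Condition on the earlier episodes and on $s_{k,1}$. Let $m_{k,h}^{p,q}$ be the mean of the stage-$h$ vector $x$ under the true dynamics, for the policy $\pi^p$ and the estimates $V^{\pi^p,\boldsymbol\theta^q}$. For $\iota=(q,h,i)$, let $c_{k,\iota}$ be the coefficient of $\theta^{h,i}$ in $\theta^q_h$. Averaging over the coins gives
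$$g_{k,\iota}:=\mathbb E[\mathbf 1\{\iota_k=\iota\}\sigma x]=\frac{c_{k,\iota}}{2N}\big(m_{k,h}^{+,q}-m_{k,h}^{-,q}\big),\qquad \mathbb E[\mathbf 1\{\iota_k=\iota\}\sigma y]=\langle g_{k,\iota},\theta_h^\star\rangle .$$

Replacing $(x,y)$ by $(\hat x,\hat y)$ changes each coordinate of these means by at most $D\tau$, because $\langle x,\theta_h^\star\rangle\le Dx_1$. Clipping at $M=\sqrt{vK}$ changes it by at most a further $v/M=\sqrt{v/K}$.

The centered, clipped increments are bounded by $2M$ and have total conditional variance at most $M^2$. By Freedman's inequality (Freedman, 1975), their partial sums exceed $tM$ in absolute value with probability at most $2\exp(-t^2/(2+4t/3))$. Take a union bound over the $N(D+1)$ coordinates. A sum over any interval of episodes is a difference of two partial sums, and $\|\theta\|_1\le3D$. So with probability at least $1-1/K$, at all times,
$$\Big|\ell_\iota(\theta)-\sum_k\langle g_{k,\iota},\theta-\theta_h^\star\rangle\Big|\le\beta\qquad\text{for all }\iota\text{ and }\theta\in\Theta .\tag{2}$$
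The sum is over the completed episodes of the current phase. We work on this event; its complement contributes at most $H$ to $R_K$.

**Step 2: The number of phases.** Since $\langle x,\theta\rangle\in[0,1]$ on $\Theta$, we have $|\langle g_{k,\iota},\theta-\theta^\star_h\rangle|\le1$. By (2), $|\ell_\iota|\le\beta+1\le2\beta$ on the set $\theta_h^\star+(\Theta-\theta_h^\star)/K$. This set is never removed, so no cut is skipped. In $(D-1)$-dimensional volume,
$$\mathrm{vol}(C_h)\ge K^{-(D-1)}\mathrm{vol}(\Theta).$$

At a cut, $|\ell_\iota(\theta_h^\star)|\le\beta$, so the range of $\ell_\iota$ on $C_h$ has length $w\ge8D\beta$. Under the uniform law on $C_h$, the density of $\ell_\iota$ is at most $(D-1)/w$. Indeed, $C_h$ contains the two cones joining any level section to a minimizer and a maximizer of $\ell_\iota$. The cut therefore keeps at most a fraction $4\beta(D-1)/w\le1/2$ of the volume. Hence there are at most $1+HD\log_2K$ phases.

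**Step 3: Regret within a phase.** The pair $(\boldsymbol\theta^\star,\boldsymbol\theta^p)$ is a candidate in step 2 of the algorithm. So both $\pi^+$ and $\pi^-$ have regret at most $\Delta_k$. Telescoping the Bellman equation gives, at $s_{k,1}$,
$$V_1^{\pi^p,\boldsymbol\theta^q}-V_1^{\pi^p,\boldsymbol\theta^\star}=H\sum_h\langle m_{k,h}^{p,q},\theta_h^q-\theta_h^\star\rangle .$$
Since $\pi^-$ is optimal for $\boldsymbol\theta^-$, and the spanner coefficients sum to one,
$$\begin{aligned}\Delta_k\le\sum_{p,q}pq\,V_1^{\pi^p,\boldsymbol\theta^q}&=H\sum_{q,h}q\langle m_{k,h}^{+,q}-m_{k,h}^{-,q},\theta_h^q-\theta_h^\star\rangle\\&=2NH\sum_{\iota=(q,h,i)}q\langle g_{k,\iota},\theta^{h,i}-\theta_h^\star\rangle .\end{aligned}$$

Sum over a phase, omitting its last episode. No cut has yet been triggered, so $|\ell_\iota(\theta^{h,i})|\le9D\beta$. By (2), the sum is at most $20N^2HD\beta$. The last episode costs at most $H$. Multiplying by the number of phases proves the lemma. □

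## B Proofs for the rippled mechanisms

### B.1 Privacy and smoothness (Theorem 2)

Summation by parts and the Rudin–Shapiro bound show that the series for $\psi_\alpha$ converges uniformly, with
$$\|\psi_\alpha\|_\infty\le5\sum_m|a_{\alpha,m}|(\sqrt m-\sqrt{m-1})\le\frac12\sum_m\frac1{m(1+\log m)^2}\le1 .$$
So the bracket in (1) lies in $[1-\gamma,1+\gamma]$. It has mean one under $p_0$, since the entries are independent and uniform modulo $8$.

Changing the trajectory moves each of the $HJ$ reported entries by at most one. This changes the product of the factors $p_0$ by a factor of at most $e^{\epsilon/2}$. It changes the product of the brackets by a factor of at most $((1+\gamma)/(1-\gamma))^H\le e^{\epsilon/2}$. This proves privacy.

Under a shift of $\xi$ by $w$ with $\|w\|_\infty\le1$, the likelihood ratio is
$$1+O\big(\epsilon\|w\|_\infty+\gamma|\psi_\alpha(\xi_1-w_1)-\psi_\alpha(\xi_1)|\big).$$
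By Parseval's identity, the mean square of the last difference under $p_0$ is at most
$$C\sum_ma_{\alpha,m}^2\min\{1,m^2w_1^2\}\le C|w_1|^\alpha\sum_m\frac1{m(1+\log m)^4}.$$
The density (1) is at most $2p_0$, so the $\chi^2$ divergence is $O(\epsilon^2\|w\|_\infty^\alpha)$. □

### B.2 Regret (Theorem 3)

**Deconvolution at one scale.** Fix a smooth odd function $G$ supported in $[-4,4]$, and let $0<\lambda\le1$. Expand $G(t/\lambda)=\sum_mg_m\sin(\pi mt/4)$ on $[-4,4]$, and define
$$T_{\alpha,\lambda}G(z)=\sum_m\frac{2g_m}{a_{\alpha,m}}\sin\frac{\pi mz}4 .$$
Parseval's identity for $G(\cdot/\lambda)$ and its second derivative gives $\sum_m(1+(m\lambda)^4)g_m^2\le C_G\lambda$. Since $\alpha\le2$,
$$m^{1+\alpha}(1+\log m)^4\le C\lambda^{-1-\alpha}\log^4(e/\lambda)\,(1+(m\lambda)^4).$$
Hence the series converges in $L^2$. For $U$ uniform modulo $8$ and $t\in[0,1]$, the variable $Z=T_{\alpha,\lambda}G(t+U)$ satisfies, by orthogonality,
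$$\mathbb EZ=0,\qquad\mathbb E[Z\psi_\alpha(U)]=G(t/\lambda),\qquad\mathbb EZ^2\le C_G\lambda^{-\alpha}\log^4(e/\lambda).\tag{3}$$

**Dyadic decomposition.** Let $\zeta:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1,1]$ and zero outside $(-2,2)$. Define three smooth odd functions supported in $[-4,4]$:
$$G_\pm(t)=(\zeta(t)-\zeta(4t))\,\mathrm{sign}(t)|t|^{\pm1/2},\qquad F(t)=t\,\zeta(t/2).$$
Let $\tau\le1$ be a power of two, and let $\rho$ range over $\{1,\frac12,\dots,\tau\}$. If $G_-(x_1^2/\rho^2)\ne0$, then $0\le x_1y\le2\rho$, so $F(x_1y/\rho)=x_1y/\rho$. The following sums therefore telescope:
$$\begin{aligned}\sum_\rho\rho\,G_+(x_j^2/\rho^2)&=x_j\big(1-\zeta(4x_j^2/\tau^2)\big),\\ \sum_\rho G_-(x_1^2/\rho^2)F(x_1y/\rho)&=y\big(1-\zeta(4x_1^2/\tau^2)\big).\end{aligned}\tag{4}$$

**The decoder.** Set
$$\hat x_j=\frac{2D}\gamma\sum_\rho\rho\,T_{0,\rho^2}G_+(\Lambda_{jj}),\qquad\hat y=\frac2\gamma\sum_\rho T_{0,\rho^2}G_-(\Lambda_{11})\;T_{\alpha,\rho}F(u_1).$$
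Integrate against (1), using (3) and independence under $p_0$. For $\hat x_j$, only the term $\frac{\gamma}{2D}\psi_0(W_{jj})$ contributes. For $\hat y$, only the product term contributes. The means are thus the right sides of (4), which meet the bias conditions of Definition 3.

The density is at most $2p_0$. By (3) and the triangle inequality in $L^2$, the second moments are at most
$$v=CD^2\gamma^{-2}\tau^{-\alpha}\log^{10}(e/\tau).$$
Choose $\tau$ within a factor two of $(\epsilon^2K)^{-1/(2+\alpha)}$. Then $\sqrt{vK}=\widetilde O(\tau K)$, and Lemma 2 finishes the proof. □

### B.3 Rippled uniform noise (Theorem 5)

The entries under the new $p_0$ are still independent and uniform modulo $8$, so Appendix B.2 applies unchanged. For two trajectories, the likelihood ratio is at most $e^{\epsilon/2}$ on the intersection of the supports. By a union bound over entries, the reports leave this intersection with probability at most $(1+\gamma)HJ/(2B)\le\delta$. □

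## C Upper bounds for uniform and bounded Laplace noise (Theorem 4(a) and (c))

For a smooth function $g$ on $[0,1]$ with $g(0)=0$, define
$$g^\sharp(z)=\frac{g'(z-B)-g(z-B)/b}{f(B)}\,\mathbf 1\{B<z\le B+1\}.$$
Let $t\in[0,1]$ and $U\sim f$. The density of $t+U$ at $B+w$ is $f(B)e^{(t-w)/b}$ for $0<w\le t$, and zero for $w>t$. Therefore
$$\begin{aligned}\mathbb E\,g^\sharp(t+U)&=e^{t/b}\int_0^t\big(g(w)e^{-w/b}\big)'\,dw=g(t),\\ \mathbb E\,g^\sharp(t+U)^2&\le C_f\int_0^1(g'^2+g^2).\end{aligned}\tag{5}$$

*Part (a).* The matrix reports are $(\epsilon,0)$-LDP by Theorem 2. Shifting $f$ by at most one changes it by at most $f(0)$ in total variation. Composition gives the privacy claim.

Keep $\hat x$ from Appendix B.2. With $F_\rho=F(\cdot/\rho)$, take
$$\hat y=\frac{2D}\gamma\sum_\rho T_{0,\rho^2}G_-(\Lambda_{11})\,F_\rho^\sharp(u_1).$$
By independence, (3) and (5), its mean is again given by (4). Since $\int(F_\rho'^2+F_\rho^2)=O(1/\rho)$, we have $v=\widetilde O(1/\tau)$. Apply Lemma 2 with $\tau\asymp K^{-1/3}$.

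*Part (c).* To estimate $x_j$, apply (5) to $\Lambda_{jj}$ with $g(t)=\sqrt t\,(1-\zeta(4t/\tau^2))$. The bias is at most $\tau$ and the second moment is $O(\log(e/\tau))$.

To estimate $y\in\{0,1\}$, apply (5) to $u_1$ with $g(t)=1-\zeta(2t/\tau)$. Then $|g(x_1y)-y|\le y\mathbf 1\{x_1<\tau\}$, and the second moment is $O(1/\tau)$. Again take $\tau\asymp K^{-1/3}$. □

## D Proofs of the lower bounds

Each proof compares two instances that differ only in $\theta^\star$. Let $\kappa_k$ be the probability of choosing the first action at a decision state, given the broadcast. It is the same function of the transcript in both instances.

Suppose the regret of episode $k$ is at least $c\eta\kappa_k$ in one instance and $c\eta(1-\kappa_k)$ in the other. Then the two total regrets sum to at least $c\eta K(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the transcript laws. If the conditional $\chi^2$ divergence of each episode's reports is at most $1/(8K)$, the chain rule for KL divergence and Pinsker's inequality give $\mathrm{TV}\le1/4$. One instance then has regret $\Omega(\eta K)$. With $H=2$, the second-stage report is pure noise and can be ignored.

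### D.1 Smooth noise (Theorem 1)

Let $\eta\le1/8$. There is one decision state, a good terminal state with reward $1$, and a bad terminal state with reward $0$.

- The *risky* action earns nothing immediately. It leads to the good state with probability $2\eta$ under $\phi_1$ and probability $0$ under $\phi_2$, and otherwise to the bad state.
- The *safe* action earns $3\eta/2$ and leads to the bad state.

Let $\Theta$ be the probability simplex. The properties in Lemma 1 hold. Compare $\theta^\star=(\frac12,\frac12)$ with $\theta^\star=(1,0)$. The success probabilities are $\eta$ and $2\eta$, the optimal actions differ, and a wrong action costs $\eta/2$.

The safe action gives no information. For the risky action, $x=(\eta,0)$ in both instances, and $xy$ equals $w=(\eta/2,0)$ on success and $0$ otherwise. Let $\nu_0$ and $\nu_w$ be the two report laws. Then
$$\chi^2\big((1-2\eta)\nu_0+2\eta\nu_w\,\big\|\,(1-\eta)\nu_0+\eta\nu_w\big)\le\frac{\eta^2}{1-\eta}\chi^2(\nu_w\|\nu_0)\le2L\eta^{2+\alpha}.$$
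By convexity the bound also holds for randomized actions. Take $\eta=\frac18\min\{1,(LK)^{-1/(2+\alpha)}\}$. □

### D.2 Bounded response noise (Theorem 4(b))

We add users whose reports hide the edge of the support. Put $t=\eta/2$. Add a *masking* initial state, from which every action leads surely to a terminal state with reward $2\sqrt t$. At the masking state, $x=(\sqrt t,\sqrt t)$ and $xy=(t,t)$. Each of the two initial states has probability $1/2$.

Let $\omega_r$, $\omega_s$ and $\omega_m$ be the densities of $\Lambda$ in the risky, safe and masking cases, and write $f_t=f(\cdot-t)$. For success probability $p$, the report has density
$$M_p=\tfrac12\Big[\omega_m\otimes f_t\otimes f_t+(1-\kappa)\,\omega_s\otimes f\otimes f+\kappa\,\omega_r\otimes\big((1-p)f+pf_t\big)\otimes f\Big].$$
The difference $A=M_{2\eta}-M_\eta=\frac{\kappa\eta}2\,\omega_r\otimes(f_t-f)\otimes f$ satisfies $|A|\le M_\eta$.

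There is a constant $c_1>0$ such that the set $\{\omega_m<c_1\omega_r\}$ has $\omega_r$-probability $O(\eta)$. For purely private $W$, take $c_1=e^{-\epsilon}$. For the other four laws take $c_1=1/2$; the two Gram matrices differ by $O(\eta)$, so $\mathrm{TV}(\omega_m,\omega_r)=O(\eta)$.

We split $\int A^2/M_\eta$ into three parts.

1. On $\{|u_1|\le B\}$ we have $M_\eta\ge\frac\kappa4\omega_r\otimes f\otimes f$. This part is at most $\eta^2\int_{-B}^B(f_t-f)^2/f=O(\eta^3)$, because $f$ is Lipschitz and bounded below on its support.
2. On $\{B<u_1\le B+t,\ u_2\ge-B+t,\ \omega_m\ge c_1\omega_r\}$, the masking term gives $|A|/M_\eta=O(\eta)$. The mass of $|A|$ there is $O(\eta^2)$, so this part is $O(\eta^3)$.
3. On the rest of $\{B<u_1\le B+t\}$, the mass of $|A|$ is $O(\eta^3)$, and $A^2/M_\eta\le|A|$.

Elsewhere $A=0$. So the divergence is $O(\eta^3)$, and we take $\eta=cK^{-1/3}$ with $c$ small. □

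### D.3 Signed rewards (Theorem 6)

Let $\eta=c(\epsilon^2K)^{-1/4}\le1/2$. Fix a measurable odd map $s\mapsto[s]$ from the unit sphere $S^3\subset\mathbb R^4$ to a finite subset of it, with $\|[s]-s\|\le\min\{\eta/2,1/(10K)\}$. The points of this subset are the initial states.

The actions are $a=\pm1$, and the two terminal states $o=\pm1$ have reward $o$. Set
$$\phi(o|s,a)=\tfrac12(1,\,oas),\qquad\theta=(1,w),\qquad\|w\|\le1 .$$
Then $x=(0,as)/2$ and $y=o/2$. The statistic $(xx^\top,xy)$ is a function of $e=aos$, in this basis and hence in any other. The vector $e$ equals $\pm s$ with probabilities $(1\pm\langle s,w\rangle)/2$, whatever the action.

For $z\in S^3$, let $\mu_{z,t}$ be the uniform law on $\{s\in S^3:\langle s,z\rangle=t\}$. Take the initial state to be $[s]$ with $s\sim\mu_{z,\eta}$, and compare $w=z$ with $w=-z$. The optimal action is always $+1$ in the first instance and always $-1$ in the second. A wrong action costs at least $\eta$. Up to total variation $1/(20K)$ per episode, $e$ is the rounding of a draw from
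$$\tfrac{1\pm\eta}2\,\mu_{z,\eta}+\tfrac{1\mp\eta}2\,\mu_{z,-\eta}.\tag{6}$$

Define $\mathcal A_tg(z)=\int g\,d\mu_{z,t}$. By the Funk–Hecke formula, $\mathcal A_{\cos\vartheta}$ multiplies spherical harmonics of degree $l$ on $S^3$ by $\sin((l+1)\vartheta)/((l+1)\sin\vartheta)$ (Dai and Xu, 2013). The multipliers at $t=\pm\eta$ differ by at most $2\arcsin(\eta)/\sqrt{1-\eta^2}\le3\eta$. Hence, for the uniform probability measure on $S^3$,
$$\|\mathcal A_\eta g-\mathcal A_{-\eta}g\|_2\le3\eta\,\|g-1\|_2 .\tag{7}$$

Let $Q_0$ be the report law for one fixed input. Let $g_Y(s)$ be the density of report $Y$ given $e=[s]$, relative to $Q_0$. Privacy gives $e^{-\epsilon}\le g_Y\le e^\epsilon$. The $\chi^2$ divergence between the two report laws arising from (6) is at most
$$e^\epsilon\eta^2\int\big(\mathcal A_\eta g_Y(z)-\mathcal A_{-\eta}g_Y(z)\big)^2\,dQ_0(Y).$$
By (7), its average over $z$ is $O(\epsilon^2\eta^4)$. For small $c$, some $z$ makes it at most $1/(8K)$. Including the rounding error, the transcript laws are then within $1/4+1/10$ in total variation. One of the two instances has regret $\Omega(\eta K)=\Omega(K^{3/4}/\sqrt\epsilon)$. □
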